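# Dimension-Free Exploration in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning in a linear MDP is possible with a sample size that depends on the norms of the model and not on its dimension, provided that the data cover a good policy. Efficient methods that collect their own data pay for the dimension, or for the information gain of the kernel, unless the model is sparse. We show that this price is unnecessary when the action set is finite. Assuming only norm bounds, our algorithm finds a behavior distribution that covers all policies at once, and returns an $\varepsilon$-optimal policy after $\varepsilon^{-4-o(1)}$ transitions. The bound is polynomial in the norm, the horizon and the number of actions. It holds in every dimension and for every bounded kernel, and the exponent $4$ is optimal. The running time is linear in the dimension and nearly linear in the sample size. The same theorem covers $\ell_1$-bounded models and gives a polynomial bound for average-reward problems. It rests on a consequence of Grothendieck's theorem: after a few random actions, the dynamics of any norm-bounded linear MDP are extremely close to low rank.

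## 1 Introduction

In supervised learning, a norm bound on a linear predictor can replace a bound on its dimension. Gabbianelli, Neu, Okolo and Papini (2023) obtained a guarantee of this kind for offline reinforcement learning (RL) in linear MDPs. One version of their primal-dual method needs $O(\varepsilon^{-4})$ samples, and the constant involves only norms, $\log|\mathcal A|$ and a *coverage ratio* between the behavior policy and the comparator. Their theory takes the behavior policy as given. It does not say whether a good one exists in high dimension, or how to find it.

The standard tools of exploration do not settle this. Optimistic methods reward visits to states whose feature vectors look new. Their guarantees scale with the dimension (Jin et al., 2020) or with the information gain of the kernel (Yang et al., 2020; Kayal et al., 2025), and become vacuous when the spectrum decays slowly (Vakili, 2024). If every state has a feature coordinate of its own, every state looks new. The exception we know of is the algorithm of Golowich, Moitra and Rohatgi (2024), which is specific to $\ell_1$ bounds. We therefore ask:

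*Do norm bounds alone allow an efficient learner to collect data that cover every policy, at a statistical cost that does not depend on the dimension?*

| Method | No coverage assumption | No dimension or spectral condition | Polynomial time | Dependence on $\varepsilon$ |
|---|---|---|---|---|
| Gabbianelli et al. (2023); Long et al. (2022) | ✗ | ✓ | ✓ | $\varepsilon^{-4}$ |
| Hong and Tewari (2024); Neu and Okolo (2024) | ✗ | ✗ | ✓ | $\mathrm{poly}(d)\,\varepsilon^{-2}$ |
| Yang et al. (2020); Kayal et al. (2025) | ✓ | ✗ | ✓ | depends on the spectrum |
| Golowich et al. (2024) | ✓ | $\ell_1$ bounds only | ✓ | polynomial |
| **This paper** | ✓ | ✓ ($\ell_2$, $\ell_1$ and mixed bounds) | ✓ | $\varepsilon^{-4-o(1)}$, optimal exponent |

*Table 1: Guarantees for linear and kernel MDPs. Under $\ell_1$ bounds, a polylogarithmic dependence on the dimension remains.*

We show that they do. Our starting point is a distinction stressed by Gabbianelli et al. Their coverage ratio measures the *mean* feature vector of a policy. The quantity behind optimistic bonuses also counts the variance of the features, and equals the dimension even when a policy is compared with itself. Accordingly, we reward the novelty of the mean feature vector several random actions ahead. We prove that these means lie very close to a space of small dimension, whatever the features are. They can be learned by scalar regression, so the whole algorithm is a reduction from RL to regression.

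**Notation.** For a nonnegative measure $\nu$ and a function $g$ on a finite set, we write $\langle\nu,g\rangle=\sum_x\nu(x)g(x)$ and $\|g\|_\nu=\langle\nu,g^2\rangle^{1/2}$. For a positive semidefinite matrix $\Sigma$, we write $\|u\|_\Sigma^2=u^\top\Sigma u$. The symbol $\le$ is entrywise and $\preceq$ is the semidefinite order. A transition matrix $U$ acts on functions as $Ug$ and on measures as $\nu U$.

## 2 Preliminaries

Consider an MDP with a finite state space $\mathcal X$ of arbitrary size and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. It has transition matrix $P$, rewards $r\in[0,1]$, initial distribution $\nu_0$ and discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. The learner acts, observes rewards and next states, and may restart from a fresh draw of $\nu_0$. It has no generative model.

A policy is a sequence $\pi=(\pi_h)_{h\ge0}$ of maps from states to action distributions. It is stationary if all the maps are equal. We write $P_{\pi_h}$ for the induced transition matrix on states and $\nu_h^\pi$ for the law of the state $X_h$. The normalized return is $\rho(\pi)=(1-\gamma)\mathbb E_\pi\sum_h\gamma^hr(X_h,A_h)$, and its maximum is $\rho^*$.

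To treat kernels and sparsity together, we split the coordinates of $\mathbb R^d$ into $M$ blocks and set $\|\theta\|_{2,1}=\sum_{j=1}^M\|\theta^{(j)}\|_2$.

**Definition 2.1 (Linear MDP of norm $B$).** There are a known feature map $\varphi:\mathcal X\times\mathcal A\to\mathbb R^d$, with feature matrix $\Phi$, and unknown $\omega\in\mathbb R^d$ and $\Psi\in\mathbb R^{d\times\mathcal X}$ such that $r=\Phi\omega$ and $P=\Phi\Psi$. For a known $B\ge1$ and all $j,x,a,v$,
$$\|\varphi^{(j)}(x,a)\|_2\le1,\qquad\|\omega\|_{2,1}\le B,\qquad\|\Psi v\|_{2,1}\le B\|v\|_\infty .$$

For $M=1$ this is the usual linear or kernel MDP, with the bound on $\Psi$ in the operator form used by Yang et al. (2020) and Neu and Okolo (2024). For $M=d$ it follows from the $\ell_1$ condition of Golowich et al. (2024).

**Definition 2.2 (Regression routine).** The routine $\mathrm{Reg}$ receives i.i.d. triples $(X,A,Y)$ with $|Y|\le1$ and $\mathbb E[Y\mid X,A]=\langle\varphi(X,A),\theta\rangle$, where $\|\theta\|_{2,1}\le B$. It returns a function $\mathcal X\times\mathcal A\to[-1,1]$. Its *error* is the $L_2$ distance from this function to $\Phi\theta$ under the law of $(X,A)$. We let $n_{\rm reg}(\beta,\delta)$ be a sample size from which the error is at most $\beta$ with probability at least $1-\delta$, for every such law.

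Our default routine is one pass of a stochastic gradient method. It has $n_{\rm reg}=O(B^4\beta^{-4}\log(2M/\delta))$ and costs $O(d)$ operations per sample (Lemma D.3).

## 3 Algorithm and Main Results

Let $U$ be the state transition matrix of the uniformly random policy. Let $\bar\varphi(x)=|\mathcal A|^{-1}\sum_a\varphi(x,a)$, with matrix $\bar\Phi$, so that $U=\bar\Phi\Psi$.

The inputs are $\varepsilon,\delta\in(0,1)$ and an integer $k\ge1$, which trades the dependence on $|\mathcal A|$ against the dependence on $\varepsilon$. For a sufficiently large absolute constant $c_0$, set
$$L=2\lceil H\log(6H/\varepsilon)\rceil,\qquad\ell=4k+74,$$
$$Q=\Big\lceil c_0\max\big\{|\mathcal A|^{\ell+1}(\ell+2)L,\ (2B)^8,\ \log(2M/\delta),\ \varepsilon^{-1/k}\big\}\Big\rceil,$$
$$\alpha=\varepsilon Q^{-9},\qquad\beta=\varepsilon Q^{-15},\qquad n=\Big\lceil\max\big\{n_{\rm reg}\big(\beta,\tfrac{\delta}{4MQ^2}\big),\ Q^4\beta^{-2}\big\}\Big\rceil .$$
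Here $L$ is a planning horizon and $\ell$ is the number of random actions. The parameter $Q$ bounds every overhead in the analysis.

The algorithm builds policies $\pi^{(0)},\pi^{(1)},\dots$, starting from the uniform one. They define the distributions
$$\bar\nu_t=\frac1L\sum_{h<L}\nu_h^{\pi^{(t)}},\qquad\sigma_t=\frac1t\sum_{j<t}\bar\nu_j,\qquad m_t=\frac1{\ell+2}\sum_{i=0}^{\ell+1}\sigma_tU^i .$$
One episode yields one draw from $\sigma_t$ or $m_t$. Every step below uses fresh episodes.

---

**Algorithm 1: Exploration with predicted mean features**

*Probes.* For each block $j$, draw $Q$ independent standard Gaussian vectors $z$ in that block. Each defines a function $\tilde y(x)=\langle z,\bar\varphi^{(j)}(x)\rangle/Q$. Clip these functions to $[-1,1]$ and call the results $y_1,\dots,y_{MQ}$.

*Exploration.* For $t=1,\dots,Q$:

1. **Predict.** Collect $n$ paths that start from $X\sim m_t$ and take $\ell$ uniform actions. Let $A$ be the first action and $X'$ the last state. For each $i$, run $\mathrm{Reg}$ on the triples $(X,A,y_i(X'))$. Average its output over actions to obtain $f_i:\mathcal X\to[-1,1]$.
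2. **Select.** Draw $X_1,\dots,X_n\sim m_t$ and set $a_i=(f_i(X_1),\dots,f_i(X_n))/\sqrt n$. Start from $J=\emptyset$. While $|J|<Q$ and some $i$ satisfies
$$a_i^\top\Big(16\beta^2I+\sum_{j\in J}a_ja_j^\top\Big)^{-1}a_i>1,$$
add $i$ to $J$. Let $\mathbf f=(f_j)_{j\in J}$.
3. **Form a bonus.** Let $\hat\sigma$ be the empirical law of $n$ draws from $\sigma_t$. Set
$$\Sigma=\alpha^2I+\mathbb E_{\hat\sigma}[\mathbf f\mathbf f^\top],\qquad b(x)=\alpha Q^{-1/2}\|\mathbf f(x)\|_{\Sigma^{-1}}\in[0,1].$$
4. **Plan.** For $h=L-1,\dots,0$, collect $n$ paths with $X_h\sim m_t$, a uniform action $A_h$, and later actions from $\pi^{(t)}_{h+1},\pi^{(t)}_{h+2},\dots$. Run $\mathrm{Reg}$ on the triples $\big(X_h,A_h,\frac1L\sum_{h<i<L}b(X_i)\big)$. Let $\pi_h^{(t)}$ be greedy for its output.

*Offline phase.* Let $m=m_{Q+1}$ and $q_0=0$. For $i=1,\dots,L/2$, collect $n$ transitions $(X,A,X')$ with $X\sim m$ and $A$ uniform. Let $q_i$ be the output of $\mathrm{Reg}$ with labels $(1-\gamma)r(X,A)+\gamma\max_aq_{i-1}(X',a)$.

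**Return** $m$ and the stationary policy $\pi_{\rm out}$ that is greedy for $q_{L/2}$.

---

### 3.1 Main result

**Theorem 3.1.** In any linear MDP of norm $B$, Algorithm 1 uses at most $Q^3n$ transitions. With probability at least $1-\delta$, both of the following hold.

(a) For every policy $\pi$, every $h<L$ and every $g:\mathcal X\to[0,1]$,
$$\langle\nu_h^\pi,g\rangle\le Q^7\|g\|_m+\varepsilon Q^{-2}.$$

(b) $\rho^*-\rho(\pi_{\rm out})\le\varepsilon$.

Part (a) is obtained without looking at rewards. Choosing $k=\lceil\sqrt{\log(1/\varepsilon)/\log|\mathcal A|}\,\rceil$ gives the following.

**Corollary 3.2.** With the default regression routine, an $\varepsilon$-optimal policy is found with probability at least $1-\delta$ from
$$\mathrm{poly}\big(|\mathcal A|,B,H,\log(2M/\delta)\big)\cdot\varepsilon^{-4}\cdot e^{O(\sqrt{\log|\mathcal A|\,\log(1/\varepsilon)})}$$
transitions. The number of arithmetic operations is $Md$ times a quantity of the same form. If the features are available only through the kernels of the blocks, the algorithm runs in time polynomial in $M$ and the sample size, independently of $d$.

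This bound is jointly polynomial in all its parameters, and it is $\varepsilon^{-4-o(1)}$ as $\varepsilon\to0$. The data also control a regularized version of the coverage ratio $C_{\varphi,1/2}$ of Gabbianelli et al., for all comparators at once.

**Corollary 3.3.** Let $M=1$, and let $\Lambda=\mathbb E[\varphi(X,A)\varphi(X,A)^\top]$ with $X\sim m$ and $A$ uniform. Under Theorem 3.1(a), the feature occupancy $\lambda^\pi=(1-\gamma)\mathbb E_\pi\sum_h\gamma^h\varphi(X_h,A_h)$ of every policy satisfies
$$(\lambda^\pi)^\top(\Lambda+\varepsilon^2I)^{-1}\lambda^\pi\le Q^{16}.$$

Neither the exponent $4$ nor a polynomial dependence on $|\mathcal A|$ can be avoided.

**Proposition 3.4.** Let $B=4$, $\gamma=1/2$ and $\varepsilon\le1/32$, and take either $M=1$ or $M=d$. Suppose a learner returns an $\varepsilon$-optimal policy with probability at least $9/10$ in all such linear MDPs, of every dimension. Then it needs $\Omega(\varepsilon^{-4})$ transitions when $|\mathcal A|=2$, and $\Omega(|\mathcal A|)$ transitions in general.

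## 4 Analysis

This section proves Theorem 3.1(a). We use two parameters that the algorithm does not need:
$$\eta=\varepsilon Q^{-18},\qquad s=\lceil Q^{3/4}\rceil .$$
Since $\varepsilon\ge Q^{-k}$ and $k+18\le\ell\le\log_2Q$, we have $\log(1/\eta)=O(\log^2Q)$. Taking $c_0$ large thus ensures
$$s\log(Q^2/\eta^2)\le Q/4.\tag{1}$$
We also use the size of $c_0$ to absorb numerical constants into powers of $Q$.

The first lemma converts the norm bound into a rank bound.

**Lemma 4.1.** There are a distribution $\tau$ on $\mathcal X$ with full support and a matrix $T$ of rank at most $s$ such that, for all $v$,
$$\|Uv\|_\infty\le2B\|v\|_\tau,\qquad\|(U^\ell-T)v\|_\infty\le2B\Big(\frac{2B}{\sqrt s}\Big)^{\ell-1}\|v\|_\tau\le\eta\|v\|_\tau .$$

*Proof.* We use the factorization form of Grothendieck's theorem (Pisier, 2012, Theorem 2.1). If $S_1,S_2$ are compact and $F$ is a bounded real bilinear form on $C(S_1)\times C(S_2)$, there are probability measures $\tau_1,\tau_2$ such that
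$$|F(v,w)|\le1.8\,\|F\|\,\|v\|_{L_2(\tau_1)}\|w\|_{L_2(\tau_2)}\quad\text{for all }v,w.$$

Take $S_1=\mathcal X$, and let $S_2$ be the union of the unit spheres of the blocks. Give each sphere a rotation-invariant measure, scaled so that the sum $\mu$ of these measures satisfies $\int|\langle u,\theta\rangle|\,d\mu(u)=\|\theta\|_{2,1}$. The form $F(v,w)=\int w(u)\langle u,\Psi v\rangle\,d\mu(u)$ has norm at most $B$. Taking the supremum over $\|w\|_\infty\le1$ gives $\|\Psi v\|_{2,1}\le1.8B\|v\|_{\tau_1}$.

Let $\tau$ mix $\tau_1$ and the uniform distribution with weights $0.9$ and $0.1$. Since $|Uv(x)|\le\|\Psi v\|_{2,1}$, the first inequality follows.

By duality, that inequality says that $\sum_{x'}U(x,x')^2/\tau(x')\le4B^2$ for every $x$. Averaging over $x\sim\tau$ shows that $U$ has Hilbert–Schmidt norm at most $2B$ on $L_2(\tau)$.

If $s\ge|\mathcal X|$, take $T=U^\ell$. Otherwise, let $\mathrm{sv}_i$ denote singular values on $L_2(\tau)$, in decreasing order. Horn's inequality states that $\prod_{i\le s}\mathrm{sv}_i(VW)\le\prod_{i\le s}\mathrm{sv}_i(V)\,\mathrm{sv}_i(W)$ (Horn and Johnson, 1991, Theorem 3.3.4). With the AM–GM inequality it gives
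$$\mathrm{sv}_s(U^{\ell-1})\le\Big(\prod_{i\le s}\mathrm{sv}_i(U)\Big)^{(\ell-1)/s}\le\Big(\frac{2B}{\sqrt s}\Big)^{\ell-1}.$$
Let $W$ be the rank-$s$ truncation of the singular value decomposition of $U^{\ell-1}$, and set $T=UW$. Applying the first inequality to $(U^{\ell-1}-W)v$ proves the second.

Finally, $2B\le Q^{1/8}$ and $\sqrt s\ge Q^{3/8}$. The coefficient is therefore at most $Q^{1/8-(\ell-1)/4}\le Q^{-k-18}\le\eta$. ∎

We now fix a round and write $\sigma$ and $m$ for $\sigma_t$ and $m_t$. Three elementary facts will be used repeatedly:
$$P_{\pi_h}\le|\mathcal A|\,U,\qquad\nu_h^\pi\le Qm\ \ (h\le\ell),\qquad\|U^ig\|_\sigma\le\sqrt{\ell+2}\,\|g\|_m\ \ (0\le i\le\ell+1).\tag{2}$$
The first is immediate. The second follows from the first, because $\nu_0\le L\sigma$ and $\sigma U^h\le(\ell+2)m$. The third follows from Jensen's inequality and the same bound on $\sigma U^i$.

The next lemma collects everything probabilistic. Its second item says that the few selected functions represent all predictions $\ell+1$ steps ahead.

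**Lemma 4.2.** With probability at least $1-\delta$, every call to $\mathrm{Reg}$ has error at most $\beta$, and the following hold in every round.

(i) $\|f_i-U^\ell y_i\|_m\le\beta$ for all $i$.

(ii) For every $g:\mathcal X\to[0,1]$ there is $\theta\in\mathbb R^J$ with $\|\theta\|_2\le Q^2$ and $\|U^{\ell+1}g-\theta^\top\mathbf f\|_m\le8Q^2\beta$.

(iii) For all $c\in\mathbb R^J$ we have $\|c^\top\mathbf f\|_{\hat\sigma}^2\le2\|c^\top\mathbf f\|_\sigma^2+\beta^2\|c\|_2^2$, and likewise with $\sigma$ and $\hat\sigma$ exchanged.

We work on this event from now on. Call a nonnegative measure $\nu$ *covered* if $\nu=wm$ for a function $w$ with $\|w\|_m\le Q^6$. In that case $\langle\nu,|g|\rangle\le Q^6\|g\|_m$ for all $g$.

A *covered subflow* is a sequence $\nu'_0,\dots,\nu'_{L-1}$ of covered measures such that $\nu'_0\le\nu_0$ and $\nu'_{h+1}\le\nu'_hP_{\pi_h}$ for some policy $\pi$. It describes a policy from which some probability mass has been discarded.

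Three further lemmas drive the proof. A covered measure with a small bonus stays nearly covered under random actions. The planner competes with every covered subflow. And in some round, the planner collects little bonus.

**Lemma 4.3.** For every covered $\nu$ and every $g:\mathcal X\to[0,1]$,
$$\langle\nu,U^{\ell+1}g\rangle\le Q^3\big(1+\langle\nu,b\rangle/\alpha\big)\big(\|g\|_m+\alpha\big).$$

**Lemma 4.4.** In round $t$, every covered subflow satisfies $\frac1L\sum_{h<L}\langle\nu'_h,b\rangle\le\langle\bar\nu_t,b\rangle+Q\alpha$.

**Lemma 4.5.** In some round $t\le Q$, the bonus of that round satisfies $\langle\bar\nu_t,b\rangle\le3Q\alpha$.

Lemmas 4.2–4.5 are proved in Appendix B.

*Proof of Theorem 3.1(a).* Consider the round given by Lemma 4.5. By Lemma 4.4 and $b\ge0$, every term of every covered subflow has $\langle\nu'_h,b\rangle\le4LQ\alpha\le Q^2\alpha$. Lemma 4.3 then gives, for all $g:\mathcal X\to[0,1]$,
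$$|\mathcal A|^{\ell+1}\langle\nu'_h,U^{\ell+1}g\rangle\le Q^6(\|g\|_{m_t}+\alpha).\tag{3}$$

Fix a policy $\pi$. We construct inductively a covered subflow of $\pi$ in which $\nu'_h$ has mass at least $1-hQ^6\alpha$. For $h\le\ell$, take $\nu'_h=\nu_h^\pi$, which is covered by (2).

Now let $\ell<h<L$, and suppose that the earlier terms have been constructed. Padded with zeros, they form a covered subflow, so (3) applies to them. By (2), the measure $\tilde\nu=\nu'_{h-1}P_{\pi_{h-1}}$ satisfies
$$\tilde\nu\le|\mathcal A|^{\ell+1}\nu'_{h-\ell-1}U^{\ell+1}.$$
Hence $\langle\tilde\nu,g\rangle\le Q^6\|g\|_{m_t}+Q^6\alpha$ for all $g:\mathcal X\to[0,1]$. Lemma D.1 provides a covered measure $\nu'_h\le\tilde\nu$ that discards mass at most $Q^6\alpha$. This completes the induction.

Since $\nu'_h\le\nu_h^\pi$, we obtain
$$\langle\nu_h^\pi,g\rangle\le Q^6\|g\|_{m_t}+LQ^6\alpha .$$
The claim follows from $m_t\le(Q+1)m_{Q+1}$ and $LQ^6\alpha\le\varepsilon Q^{-2}$. ∎

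Given part (a), part (b) is a standard argument for fitted Q-iteration. It is carried out in Appendix A.

## 5 Extension to Average-Reward MDPs

For the average-reward criterion, we adopt the span condition of Gabbianelli et al. and keep the same access model.

**Assumption 5.1.** For a known $D\ge1$, every stationary policy $\pi$ has a constant average reward $\bar\rho(\pi)$, and the equation $v=r_\pi-\bar\rho(\pi)\mathbf 1+P_\pi v$ has a solution with $\max v-\min v\le D$. Here $r_\pi(x)=\sum_a\pi(a|x)r(x,a)$.

**Theorem 5.2.** Consider a linear MDP of norm $B$ that satisfies Assumption 5.1. With probability at least $1-\delta$, a stationary policy whose average reward is within $\varepsilon$ of optimal can be found from $\mathrm{poly}(|\mathcal A|,B,D,1/\varepsilon,\log(2M/\delta))$ transitions, in polynomial time.

*Proof.* The equation for $v$ gives $\mathbb E_\pi r(X_h,A_h)=\bar\rho(\pi)+\langle\nu_h^\pi-\nu_{h+1}^\pi,v\rangle$. Summing with weights $(1-\gamma)\gamma^h$ yields
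$$\rho(\pi)-\bar\rho(\pi)=(1-\gamma)\Big\langle\nu_0-(1-\gamma)\sum_h\gamma^h\nu_{h+1}^\pi,\ v\Big\rangle .$$
The absolute value of the right side is at most $(1-\gamma)D$. Apply Corollary 3.2 with $1-\gamma=\varepsilon/(4D)$ and accuracy $\varepsilon/2$. Its output is stationary, so the comparison applies both to it and to an optimal stationary policy. ∎

We do not claim that the exponent of $\varepsilon$ is optimal in this setting.

## 6 Discussion and Final Remarks

**Offline learning.** Hong and Tewari (2024) and Neu and Okolo (2024) improved the rate of Gabbianelli et al. to $\varepsilon^{-2}$, with polynomial factors in $d$. These factors are why Proposition 3.4 does not conflict with their bounds. Amortila et al. (2026) place mean-feature coverage among other notions of coverage. Long, Han and E (2022) obtain a dimension-free rate for fitted Q-iteration when a suitable sampling distribution is supplied. Theorem 3.1 constructs such a distribution.

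**Kernel methods.** For contextual bandits, dimension-free guarantees have long been available (Abe, Biermann and Long, 2003; Foster and Rakhlin, 2020), and Proposition 3.4 adapts the type of hard instance used there. To our knowledge, no polynomial-time counterpart was known for MDPs with an arbitrary kernel.

Our reduction also improves known rates when the spectrum does decay. Let $M=1$, and suppose that $\mathrm{tr}(\Lambda(\Lambda+uI)^{-1})=O(u^{-\varrho})$ uniformly over feature covariance matrices. For fixed $B$, kernel ridge regression then has $n_{\rm reg}=\tilde O(\beta^{-2-2\varrho})$ (Caponnetto and De Vito, 2007). Theorem 3.1 turns this into $\varepsilon^{-2-2\varrho-o(1)}$ transitions. Analyses based on information gain, such as that of Kayal et al. (2025), give the exponent $2/(1-\varrho)$. That exponent is larger for every $\varrho\in(0,1)$ and diverges as $\varrho\to1$. Those analyses do allow infinite action sets, which Proposition 3.4 rules out for a dimension-free bound.

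**Sparsity and coverability.** Golowich et al. (2024) gave the first efficient algorithm for $\ell_1$-bounded linear MDPs, using a convex program that emulates the transitions. The case $M=d$ of our theorem recovers learnability with polylogarithmic dependence on $d$ and attains the optimal exponent of $\varepsilon$.

The first inequality of Lemma 4.1 is a form of coverability. Coverability is known to make exploration statistically tractable (Xie et al., 2023). The algorithms for it rely on global optimism or on additional model or weight classes (Amortila, Foster and Krishnamurthy, 2024). We need neither, because we exploit the decay of the powers of $U$.

**Borrowed tools.** The following ingredients come from earlier work.

- Policy covers built from elliptical bonuses are due to Agarwal et al. (2020).
- Modi et al. (2024) extend a cover by random actions in order to learn features.
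- Step 4 is policy search by dynamic programming (Bagnell et al., 2003), and the offline phase is fitted Q-iteration (Munos and Szepesvári, 2008).
- Subflows are a version of the truncation arguments of Mhammedi, Foster and Rakhlin (2023) and Golowich et al. (2024).
- The probes form a randomized range finder (Halko, Martinsson and Tropp, 2011). Predicting random functions is also a common exploration heuristic (Burda et al., 2019).

**Limitations.** The exponents of $|\mathcal A|$, $B$ and $H$ are very large, partly because the single parameter $Q$ bounds every overhead. The result is therefore a statement about complexity and not a practical method. It gives no advantage when $B$ itself is of order $\sqrt d$. Removing the factor $\varepsilon^{-o(1)}$ and attaining optimal regret efficiently remain open.

# Supplementary Material

## A Completing the Proof of Theorem 3.1 and Its Corollaries

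**Sample size.** Each round uses $(L+3)n$ episodes and the offline phase uses $Ln/2$, for a total of at most $Q^2n$. Each episode has at most $2L+2\ell\le Q$ transitions.

**Proof of Theorem 3.1(b).** Let $\mathcal Tq=(1-\gamma)r+\gamma P\max_aq(\cdot,a)$, and let $q^*\in[0,1]$ be its fixed point. In the offline phase, the labels lie in $[-1,1]$. Their conditional mean $\mathcal Tq_{i-1}$ has a parameter of norm at most $B$, so the calls to $\mathrm{Reg}$ are valid.

The function $e_i=\max_a|q_i-\mathcal Tq_{i-1}|(\cdot,a)$ takes values in $[0,2]$ and has $\|e_i\|_m\le\sqrt{|\mathcal A|}\,\beta$. Part (a), applied to $e_i/2$, gives $\langle\nu_h^\pi,e_i\rangle\le3\varepsilon Q^{-2}$ for all $\pi$ and all $h<L$.

Define $\Delta_i=\max_a|q_i-q^*|(\cdot,a)$ and $E_i(h)=\sup_\pi\langle\nu_h^\pi,\Delta_i\rangle$. We have $\Delta_i\le e_i+\gamma\max_a(P\Delta_{i-1})(\cdot,a)$. A policy may play the maximizing action at time $h$, so
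$$E_i(h)\le3\varepsilon Q^{-2}+\gamma E_{i-1}(h+1)\qquad(h<L).$$
Let $K=L/2$. Since $E_0\le1$, we get $E_K(h)\le3H\varepsilon Q^{-2}+\gamma^K$ for $h<K$.

The gap $\max_aq^*(x,a)-q^*(x,\pi_{\rm out}(x))$ is at most $\min\{1,2\Delta_K(x)\}$. By telescoping, $\rho^*-\rho(\pi_{\rm out})$ is the expected discounted sum of these gaps along $\pi_{\rm out}$. As $\gamma^K\le\varepsilon/(6H)$,
$$\rho^*-\rho(\pi_{\rm out})\le6H^2\varepsilon Q^{-2}+3H\gamma^K\le\varepsilon.\qquad∎$$

**Proof of Corollary 3.2.** Lemma D.3 gives $n\le Q^{62}\varepsilon^{-4}$, so at most $Q^{65}\varepsilon^{-4}$ transitions are used. For the stated $k$, both $|\mathcal A|^{k-1}$ and $\varepsilon^{-1/k}$ are at most $\exp\sqrt{\log|\mathcal A|\log(1/\varepsilon)}$. This proves the sample bound.

There are at most $2MQ^2$ regressions, each costing $O(nd)$ operations. Evaluating one output at all actions of a state costs $O(|\mathcal A|d)$. By the Woodbury identity, step 2 needs only the norms of the $a_i$ and their inner products with the selected vectors. The total cost is therefore $Q^{O(1)}Mdn$.

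With kernel access, each regression iterate is stored as a combination of sampled block features. Each unclipped probe is a Gaussian process whose covariance is computable from the kernel. Its value at a new state can be sampled conditionally on the values already drawn. All of this takes polynomial time. ∎

**Proof of Corollary 3.3.** For a unit vector $u$, let $g=\max_a|\langle\varphi(\cdot,a),u\rangle|$. Then $g\in[0,1]$ and $\|g\|_m\le\sqrt{|\mathcal A|}\,\|u\|_\Lambda$. Part (a) gives
$$\langle\lambda^\pi,u\rangle\le Q^7\sqrt{|\mathcal A|}\,\|u\|_\Lambda+\varepsilon Q^{-2}+\gamma^L\le Q^8\|u\|_{\Lambda+\varepsilon^2I}.$$
The claim follows by duality of norms. ∎

## B Missing Proofs for Section 4

### B.1 Proof of Lemma 4.2

*The probes.* We first show that, with probability at least $1-\delta/4$, every $g:\mathcal X\to[0,1]$ admits coefficients $w\in\mathbb R^{MQ}$ with
$$\|w\|_1\le Q^2,\qquad\Big\|U^{\ell+1}g-\sum_iw_iU^\ell y_i\Big\|_\infty\le\beta.\tag{4}$$

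The objects $T$ and $\tau$ of Lemma 4.1 do not depend on the Gaussian vectors. Let the columns of $Z_j$ be the $Q$ Gaussian vectors of block $j$. Let the columns of $V_j$ be an orthonormal basis of the row space of $T\bar\Phi^{(j)}$. Then $V_j^\top Z_j$ is a standard Gaussian matrix with $Q$ columns and at most $s$ rows.

The least singular value of such a matrix is at least $\sqrt Q-\sqrt s-u$, except with probability $e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $u=\sqrt Q/2$, it is at least $1$ for every block, except with probability $Me^{-Q/8}$.

For a standard normal variable $\xi$,
$$\mathbb E\|\tilde y_i-y_i\|_\tau^2\le\mathbb E(|\xi|-Q)_+^2\le e^{-Q^2/2}.$$
So $\|\tilde y_i-y_i\|_\tau\le\eta$ for all $i$, except with probability $MQ\eta^{-2}e^{-Q^2/2}$. The two failure probabilities sum to at most $\delta/4$.

Suppose both events hold. Write $Ug=\bar\Phi\vartheta$, where $\vartheta=\Psi g$. For each block, choose $w^{(j)}$ with
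$$V_j^\top Z_jw^{(j)}/Q=V_j^\top\vartheta^{(j)},\qquad\|w^{(j)}\|_2\le Q\|\vartheta^{(j)}\|_2 .$$
Then $\|w\|_1\le Q^{3/2}B\le Q^2$ and $T(Ug-\sum_iw_i\tilde y_i)=0$. Therefore
$$U^\ell\Big(Ug-\sum_iw_iy_i\Big)=(U^\ell-T)\Big(Ug-\sum_iw_i\tilde y_i\Big)+U^\ell\sum_iw_i(\tilde y_i-y_i).$$
We have $\|\tilde y_i\|_\tau\le2$, and $U$ does not increase the sup norm. By Lemma 4.1, the right side has sup norm at most $\eta(1+2Q^2)+2BQ^2\eta\le Q^3\eta=\beta$. This proves (4).

*The regressions.* Given the past, the regression functions in step 1 are $PU^{\ell-1}y_i$. Those in step 4 have the form $PV$ with $V\in[0,1]$. All calls are therefore valid, including those checked in Appendix A. There are at most $2MQ^2$ calls, so they all succeed with probability at least $1-\delta/2$. Averaging over actions and applying Jensen's inequality gives (i).

*The empirical norms.* Let $\hat m$ be the empirical law in step 2. In each round, apply Lemma D.2 conditionally on the past:

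- to $\hat m$ and each subfamily of at most $Q$ of the functions $f_i$;
- to $\hat m$ and each single function $f_i-U^\ell y_i$;
- to $\hat\sigma$ and $\mathbf f$.

The total failure probability is at most $6Q^2(MQ)^Qe^{-Q^3/40}\le\delta/4$. The last application gives (iii).

*The selection.* By (i) and Lemma D.2, $\|f_i-U^\ell y_i\|_{\hat m}\le\sqrt3\,\beta$. Hence $\|f_i-Ty_i\|_{\hat m}\le2\beta$. So all the vectors $a_i$ lie within distance $2\beta$ of one subspace $E$ of dimension at most $s$. They also have norm at most $1$.

Suppose the loop reached $|J|=Q$. Each addition more than doubles the determinant of $I+\sum_{j\in J}a_ja_j^\top/(16\beta^2)$, so this determinant exceeds $2^Q$.

On the other hand, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks on $E$ and $E^\perp$. The first is at most $(1+Q/(16\beta^2))^s\le e^{Q/4}$, by (1). The second is at most $e^{Q/4}$, because $\det(I+S)\le e^{\mathrm{tr}S}$ for $S\succeq0$. Since $e^{Q/2}<2^Q$, this is a contradiction.

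The loop thus stops with $|J|<Q$ and with no index passing its test. The tested quantity is the minimum of $\|c\|_2^2+\|e\|_2^2$ over all solutions of
$$a_i=\sum_{j\in J}c_ja_j+4\beta e .$$
So for each $i$ there is $c^{(i)}$ with $\|c^{(i)}\|_2\le1$ and $\|f_i-c^{(i)\top}\mathbf f\|_{\hat m}\le4\beta$. For $i\in J$, take $c^{(i)}$ to be a coordinate vector.

Lemma D.2 for the subfamily $J\cup\{i\}$ gives $\|f_i-c^{(i)\top}\mathbf f\|_m\le\sqrt{34}\,\beta$. With (i), this yields $\|U^\ell y_i-c^{(i)\top}\mathbf f\|_m\le7\beta$. Item (ii) now follows from (4), with $\theta=\sum_iw_ic^{(i)}$. ∎

### B.2 Proof of Lemma 4.3

Take $\theta$ from Lemma 4.2(ii). By (2) and $8Q^2\beta\le\alpha$,
$$\|\theta^\top\mathbf f\|_\sigma\le\sqrt{\ell+2}\,(\|g\|_m+\alpha).$$
Item (iii) then gives
$$\|\theta\|_\Sigma\le(\alpha+\beta)Q^2+\sqrt2\,\|\theta^\top\mathbf f\|_\sigma\le3Q^2(\|g\|_m+\alpha).$$
By Cauchy–Schwarz, $|\theta^\top\mathbf f|\le\|\theta\|_\Sigma\sqrt Q\,b/\alpha$ pointwise. Since $\nu$ is covered and $Q^6\beta=\alpha$,
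$$\langle\nu,U^{\ell+1}g\rangle\le\langle\nu,|\theta^\top\mathbf f|\rangle+8Q^2\alpha\le3Q^{5/2}\,\frac{\langle\nu,b\rangle}{\alpha}\,(\|g\|_m+\alpha)+8Q^2\alpha .$$
This implies the stated bound. ∎

### B.3 Proof of Lemma 4.4

Define $V_L=0$ and $V_h=b/L+P_{\pi_h^{(t)}}V_{h+1}$, so that $V_h\in[0,1]$. At stage $h$, step 4 estimates $PV_{h+1}$. Let $e_h(x)$ be the largest absolute estimation error over the actions at $x$. Then $\|e_h\|_m\le\sqrt{|\mathcal A|}\,\beta$.

Let $\pi$ be the policy of the subflow. Because $\pi_h^{(t)}$ is greedy for the estimate,
$$V_h\ge b/L+P_{\pi_h}V_{h+1}-2e_h .$$
Integrate against $\nu'_h$, using that it is covered and that $V_{h+1}\ge0$. With $\nu'_L=0$, this gives
$$\langle\nu'_h,V_h\rangle\ge\langle\nu'_h,b\rangle/L+\langle\nu'_{h+1},V_{h+1}\rangle-2\sqrt{|\mathcal A|}\,\alpha .$$
Sum over $h$. The claim follows from $\langle\nu'_0,V_0\rangle\le\langle\nu_0,V_0\rangle=\langle\bar\nu_t,b\rangle$ and $2L\sqrt{|\mathcal A|}\le Q$. ∎

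### B.4 Proof of Lemma 4.5

*Choice of the round.* Let $G_j$ be the self-adjoint operator on $L_2(\tau)$ with quadratic form $v\mapsto\|Tv\|_{\bar\nu_j}^2$. Every $G_j$ vanishes on $\ker T$, which has codimension at most $s$. By Lemma 4.1, $0\preceq G_j\preceq(2B+1)^2I$.

Set $\Gamma_t=\eta^2I+\sum_{j<t}G_j$. Whenever $G_t\not\preceq\Gamma_t$, we have $\det\Gamma_{t+1}>2\det\Gamma_t$. By (1),
$$\det(\Gamma_{Q+1}/\eta^2)\le(Q^2/\eta^2)^s<2^Q .$$
So some $t\in\{1,\dots,Q\}$ has $G_t\preceq\Gamma_t$. For this $t$ and all $v$,
$$\|Tv\|_{\bar\nu_t}^2\le t\,\|Tv\|_{\sigma_t}^2+\eta^2\|v\|_\tau^2 .$$
Replace $T$ by $U^\ell$ using Lemma 4.1. Since $3\eta\le\beta$,
$$\|U^\ell v\|_{\bar\nu_t}\le\sqrt Q\,\big(\|U^\ell v\|_\sigma+\beta\|v\|_\infty\big).\tag{5}$$

*The predictions are accurate under the new policy.* By (2), $\bar\nu_t\le Qm+|\mathcal A|^\ell\,\bar\nu_tU^\ell$. The error $e_i=f_i-U^\ell y_i$ satisfies $\|e_i\|_m\le\beta$ and $\|e_i\|_\infty\le2$. Applying (5) and (2) to $v=|e_i|$ gives
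$$\langle\bar\nu_t,|e_i|\rangle\le Q\beta+|\mathcal A|^\ell\sqrt Q\,\big(\sqrt{\ell+2}+2\big)\beta\le Q^2\beta.\tag{6}$$

*The bonus is small.* Let $u$ be a column of $\alpha\Sigma^{-1/2}$. Then $u^\top\Sigma u=\alpha^2$, which implies
$$\|u\|_2\le1,\qquad\|u\|_1\le\sqrt Q,\qquad\|u^\top\mathbf f\|_{\hat\sigma}\le\alpha .$$
Put $v=\sum_{i\in J}u_iy_i$. Then $\|v\|_\infty\le\sqrt Q$ and $u^\top\mathbf f=U^\ell v+\sum_{i\in J}u_ie_i$. By Lemma 4.2(iii) and (2),
$$\|U^\ell v\|_\sigma\le\sqrt{2\alpha^2+\beta^2}+\sqrt{Q(\ell+2)}\,\beta\le2\alpha .$$
Now (5) and (6) yield
$$\langle\bar\nu_t,|u^\top\mathbf f|\rangle\le\sqrt Q\,(2\alpha+\sqrt Q\,\beta)+Q^{5/2}\beta\le3\sqrt Q\,\alpha .$$
Finally, $b\le Q^{-1/2}\sum_u|u^\top\mathbf f|$, where the sum runs over at most $Q$ columns. Hence $\langle\bar\nu_t,b\rangle\le3Q\alpha$. ∎

## C Proof of Proposition 3.4

Let $N$ be the largest power of two not exceeding $(32\varepsilon)^{-2}$, and let $\Delta=1/(4\sqrt N)$. The initial state is uniform on $\{1,\dots,N\}$ and the actions are $\pm1$. There are also two absorbing states, $+$ and $-$. State $+$ has reward $1$ and all other states have reward $0$. For an unknown $\chi\in\{\pm1\}^N$, action $a$ in state $i$ leads to $+$ with probability $\frac12+a\chi_i\Delta$, and to $-$ otherwise.

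*Linearity.* Use the orthonormal basis $e_0,e_1,\dots,e_N,e_+,e_-$. Set $\varphi(\pm,a)=e_\pm$ and $\omega=e_+$. For $M=1$, take $\varphi(i,a)=(e_0+ae_i)/\sqrt2$ and
$$\Psi v=\tfrac{v_++v_-}{\sqrt2}\,e_0+\sqrt2\,\Delta(v_+-v_-)\sum_i\chi_ie_i+v_+e_++v_-e_- .$$
Then $\|\Psi v\|_2^2\le4.5\,\|v\|_\infty^2$.

For $M=d$, let $W$ be an $N\times N$ Hadamard matrix. Take $\varphi(i,a)=e_0+a\sum_jW_{ij}e_j$ and
$$\Psi v=\tfrac{v_++v_-}{2}\,e_0+\tfrac{\Delta(v_+-v_-)}{N}\sum_j(W^\top\chi)_je_j+v_+e_++v_-e_- .$$
Since $\|W^\top\chi\|_1\le N^{3/2}$, we have $\|\Psi v\|_1\le3.5\,\|v\|_\infty$.

*Testing.* The suboptimality of a policy is $\Delta$ times the average over $i$ of its probability of playing $-\chi_i$ in state $i$. Draw $\chi$ uniformly, and suppose the learner makes at most $N^2/2$ transitions.

Each transition from state $i$ adds at most $16\Delta^2=1/N$ to the Kullback–Leibler divergence between the laws of the history under $\chi$ and under $\chi$ with its $i$th sign flipped. Other transitions add nothing. Averaged over $i$ and $\chi$, this divergence is therefore at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

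The average probability of playing the wrong action is then at least $1/4$. So the suboptimality lies in $[0,\Delta]$ and has mean at least $\Delta/4$. It exceeds $\Delta/8\ge\varepsilon$ with probability at least $1/7$. This proves the first claim.

*Many actions.* Take a single state, with $\varphi(a)=(e_0+e_a)/\sqrt2$, $\Psi=\sqrt2\,e_0$ and $\omega=\sqrt2\,e_{a^*}$ for a uniformly random $a^*$. Only $a^*$ gives a reward, and an $\varepsilon$-optimal policy must give it discounted weight above $1/2$. After $n'$ transitions, the learner can therefore succeed with probability at most $(n'+1)/|\mathcal A|$. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Truncation).** Suppose that $\nu\ge0$ satisfies $\langle\nu,g\rangle\le C\|g\|_m+\zeta$ for all $g:\mathcal X\to[0,1]$. Then there is a measure $\nu'=w'm$ with $0\le\nu'\le\nu$, $\|w'\|_m\le C$ and $\|\nu-\nu'\|_1\le\zeta$.

*Proof.* The hypothesis says that $\max_g\min_w\langle\nu-wm,g\rangle\le\zeta$, where $w$ ranges over functions on the support of $m$ with $\|w\|_m\le C$. Both domains are convex and compact. By the minimax theorem, some such $w$ satisfies $\sum_x(\nu(x)-w(x)m(x))_+\le\zeta$. Take $\nu'=\min\{\nu,|w|m\}$. ∎

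**Lemma D.2 (Empirical norms).** Let $\mathbf g$ be a fixed vector of at most $Q$ functions with values in $[-2,2]$. Let $\hat\nu$ be the empirical law of $n\ge Q^4\beta^{-2}$ independent draws from a distribution $\nu$. With probability at least $1-2Qe^{-Q^3/40}$, for all $c$,
$$\|c^\top\mathbf g\|_{\hat\nu}^2\le2\|c^\top\mathbf g\|_\nu^2+\beta^2\|c\|_2^2,$$
and likewise with $\nu$ and $\hat\nu$ exchanged.

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider $n$ i.i.d. positive semidefinite matrices of dimension at most $Q$, with mean $I$ and norm at most $R$. Their average lies between $I/2$ and $2I$, except with probability $2Qe^{-n/(8R)}$.

Apply this to $S^{-1/2}(\mathbf g\mathbf g^\top+\beta^2I)S^{-1/2}$, where $S=\mathbb E_\nu[\mathbf g\mathbf g^\top]+\beta^2I$ and $R=5Q/\beta^2$. ∎

**Lemma D.3 (Default regression routine).** There is a regression routine with $n_{\rm reg}(\beta,\delta)=O(B^4\beta^{-4}\log(2M/\delta))$ that uses $O(d)$ operations per sample.

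*Proof.* The set $\Theta=\{\|\theta\|_{2,1}\le B\}$ is the convex hull of $M$ Euclidean balls of radius $B$, one in each block. On $\Theta$, each block of the gradient of the squared loss has norm at most $4B$.

Linearize each loss at the current iterate. Run projected online gradient descent in each ball, and form the iterate by combining the $M$ resulting points with exponential weights. The standard bounds (Orabona, 2019) give regret $O(B^2\sqrt n)$ within each ball and $O(B^2\sqrt{n\log M})$ for the combination. By linearity, their sum bounds the regret against all of $\Theta$. By convexity, it also bounds the regret for the squared losses.

These losses are at most $4B^2$, and the excess risk equals the squared $L_2$ error. The inequalities of Azuma and Jensen therefore show that the average iterate has squared error $O\big(B^2\sqrt{\log(2M/\delta)/n}\big)$ with probability at least $1-\delta$. Clipping its predictions to $[-1,1]$ cannot increase the error. ∎
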